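# The Sample Complexity of Convex Compositional Problems with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $f(\mathbb E_\xi g(\cdot;\xi))+r(\cdot)$ to accuracy $\epsilon$ with probability $1-\delta$. The composition is convex, the objective has quadratic growth $\mu$, and the noise has a bounded $p$-th moment for some $p\in(1,2]$. For $p=2$, Yan, Man and Yang stated a sample complexity of $O(\log^2(\log(1/\epsilon)/\delta)/(\mu\epsilon))$. We prove the upper and lower bounds

$$O\Big(\frac{\log(1/\delta)\,\log^2(2+\epsilon/\mu)}{\mu\epsilon}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{\log(1/\delta)+\log^2(2+\epsilon/\mu)}{\mu\epsilon}\Big).$$

The minimax complexity is therefore $\Theta(\log(1/\delta)/(\mu\epsilon))$ whenever $\epsilon=O(\mu)$. At fixed confidence it is $\Theta(\log^2(2+\epsilon/\mu)/(\mu\epsilon))$ for every ratio $\epsilon/\mu$, so for $\epsilon\gg\mu$ compositional problems are **strictly harder** than ordinary stochastic ones. For $p<2$ this penalty disappears, and the minimax complexity is $\Theta((\mu\epsilon)^{-p/(2p-2)}\log(1/\delta))$.

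## 1 Introduction

This paper concerns the problem

$$\min_{w\in\mathbb R^d}F(w):=f(g(w))+r(w),\qquad g(w)=\mathbb E_\xi[g(w;\xi)].\tag{1}$$

The function $f$ is smooth and Lipschitz, $f\circ g$ and $r$ are convex, and $F$ is $\mu$-optimal strongly convex, that is, it has quadratic growth. Neither $f$ nor $g$ has to be convex. We observe noisy values and Jacobians of $g$, with possibly heavy tails, and want a point $w$ with $\Pr(F(w)-\min F\le\epsilon)\ge1-\delta$.

Yan, Man and Yang [1] asked whether, under bounded variance, problem (1) can be solved at the rate $1/(\mu\epsilon)$ of stochastic strongly convex optimization or is provably harder. Their Theorem 3 states that rate with an extra factor $\log^2(\log(1/\epsilon)/\delta)$. We show that both outcomes occur, with a transition at $\epsilon\asymp\mu$. Our contributions are the following, with Lipschitz and noise constants normalized to one.

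- **An optimal high probability rate.** For $\epsilon=O(\mu)$ our algorithm uses $O(\log(1/\delta)/(\mu\epsilon))$ samples. This removes both the square and the iterated logarithm from the bound of [1], and it matches our lower bound.
- **The exact price of composition.** For $\epsilon\gg\mu$ our algorithm pays a further factor $\log^2(\epsilon/\mu)$. We prove that at fixed confidence every algorithm pays this factor, even with Gaussian noise.
- **Weaker assumptions.** The method allows infinite variance, and for $p<2$ it is optimal jointly in $\mu$, $\epsilon$ and $\delta$. It has an accelerated dependence on the condition number, and it still applies when $\nabla g$ is not Lipschitz.

One case is not settled. If $p=2$ and both $\epsilon/\mu$ and $1/\delta$ are large, our upper bound has the product of the two logarithmic factors and our lower bound has their sum.

## 2 Related Work

**Stochastic Compositional Problems.** Wang, Fang and Liu [2] gave the first non-asymptotic rates. Zhang and Xiao [3] reached $O(\log(1/\epsilon)/(\mu\epsilon))$, and Jiang et al. [4] reached $O(1/(\mu\epsilon))$ for small $\epsilon$. Both results hold in expectation, need smoothness of the sampled functions at least in mean square, and evaluate each sample at two points. Zhang and Lan [5] obtain optimal orders in $\epsilon$ in expectation when the layers are convex and monotone. Recent heavy-tailed analyses treat non-convex objectives [6] or Frank–Wolfe methods [7].

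The closest work is [1]. We compare with its stated bound but do not use it, because its proof has a gap. Take $g(w;\xi)=(w,\xi)$ with a random sign $\xi$, $f(u,v)=(1-\cos v)\sin u$ and $r(w)=w^2/2$. Then $f\circ g\equiv0$. With a constant batch size $m$ and a large truncation level, the search direction of [1] has mean $(1-\cos^m(1/m))\cos w$. This bias does not decay, as the bound on $B_1$ in Lemma 4 of [1] would require. The proof of that bound is omitted there.

**Multilevel Methods.** Multilevel Monte Carlo [8, 9] was developed for biased gradient oracles by Hu et al. [10]. Paing and Jacot [11] study gradients of accuracy $e$ that cost $e^{-q}$. For $q=2$ and strongly convex objectives, their bound in expectation is $(\mu\epsilon)^{-1}\log^2\kappa$ times a logarithm of the accuracy, where $\kappa$ is the condition number. Their lower bound has no logarithm. We use their form of the randomized telescoping sum, and the fact from [10, 11] that its overhead is constant for $q>2$.

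**Robust Stochastic Methods.** For unbiased gradients, high probability bounds follow from truncation [12, 13] or from robust aggregation inside a proximal point method [14, 15]. The latter costs logarithms of $\kappa$ in [14]. We instead screen and average independent trials, using the robust estimator of [16].

## 3 Preliminaries

Vectors carry the Euclidean norm and Jacobians the spectral norm. Our upper bounds thus also hold under Frobenius norm assumptions. Fix $p\in(1,2]$ and write

$$q=\frac p{p-1},\qquad\|X\|_p=(\mathbb E\|X\|^p)^{1/p},\qquad\phi=f\circ g,\qquad\mathcal G=F-\min F.$$

The constants $c,C$ and those in $O(\cdot)$ depend at most on $p$. One *sample* is the pair $(g(w;\xi),\nabla g(w;\xi))$, for a chosen $w\in\operatorname{dom}r$ and a fresh $\xi$. The functions $f,r$ and the constants below are known.

**Assumption 1.**

1. $f$ is $C_f$-Lipschitz with $L_f$-Lipschitz gradient, and $g$ is continuously differentiable and $C_g$-Lipschitz.
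2. $0\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|$ for all $x,y$.
3. $r$ is proper, closed and convex, and $\mathcal G(w)\ge\frac\mu2\operatorname{dist}(w,\arg\min F)^2$. The initial point has gap at most $\epsilon_0$.
4. Samples are unbiased, with $\|g(w;\xi)-g(w)\|_p\le\sigma_0$ and $\|\nabla g(w;\xi)-\nabla g(w)\|_p\le\sigma_1$.

**Remark.** In [1], $p=2$ and $\nabla g$ is $L_g$-Lipschitz, so $L=C_fL_g+C_g^2L_f$ and $M=0$. Without a Lipschitz Jacobian, a convex $\phi$ still satisfies item 2 with $L=0$ and $M=2C_fC_g$.

Put $\kappa=1+L/\mu$ and

$$\sigma=C_f\sigma_1+C_gL_f\sigma_0,\qquad\rho=\frac{\sigma}{C_gL_f(C_g+\sigma_1)},\qquad\Lambda(D)=\begin{cases}\log(2+D/\rho),&p=2,\\1,&p<2.\end{cases}$$

Given $2h-1$ points, the robust mean estimator RME [16] returns the point around which the smallest ball contains $h$ of them. The next lemma is standard [16, 17].

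**Lemma 1.**

(a) Martingale differences in a Euclidean space satisfy $\mathbb E\|\sum_iX_i\|^p\le2\sum_i\mathbb E\|X_i\|^p$.

(b) Let $X_1,\dots,X_{2h-1}$ be independent with $\mathbb E\|X_i-u\|\le s$. Then $\Pr(\|\mathrm{RME}-u\|>3a)\le(4s/a)^h$. In particular, $\|\mathrm{RME}-u\|_2\le21s$ when $h=3$.

Let $\Gamma(x,y)=\nabla g(x)^\top\nabla f(y)$, and let $\Gamma_m(x,y)$ be the mean of $m$ samples of $\nabla g(x;\xi)^\top\nabla f(y)$. Let $G_m(x)=\Gamma_m(x,\bar y)$, where $\bar y$ is the mean of $m$ further samples of $g(x;\xi)$. Lemma 1(a) gives

$$\|\Gamma_m(x,y)-\Gamma(x,y)\|_p\le2\sigma m^{-1/q},\qquad\|G_m(x)-\nabla\phi(x)\|_p\le2\sigma m^{-1/q}.\tag{2}$$

## 4 A Base Method: Convergence with Constant Probability

Call $(w_0,\Delta,D)$ *valid* if $\mathcal G(w_0)\le\Delta$ and the ball $\mathcal B=\{w:\|w-w_0\|\le D\}$ contains a minimizer $w_*$. This section reduces the gap to $\Delta/8$ with probability $1-\theta$.

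We run Lan's accelerated scheme [18] with constant weights, so that successive query points are only $O(D/T)$ apart. Along such a slow path, $g$ can be tracked by integrating sampled Jacobians. A multilevel correction then removes the remaining bias. Tracking cuts the number of levels to $O(\log(2+D/\rho))$, which is constant at high accuracy.

Each ingredient has precedents. Jacobian-based tracking appears in [19, 7], integration at a random point of a segment in [20], and slowly moving queries in [21]. Unclipped steps under heavy tails are analyzed in [22].

For a sufficiently large constant $C_0$, let $n=2+\lceil(C_0\sigma D/(\theta\Delta))^q\rceil$. The estimate $y_t$ of $g(x_t)$ is formed in one of two ways.

- *Tracking option*, used if $p=2$ and $1+D/\rho\le\sqrt n$. Put $J=\lceil\log_2(1+D/\rho)\rceil$. Let $y_1$ be the mean of $T$ samples of $g(x_1;\xi)$. With $U_t$ uniform on $[0,1]$, let
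$$y_t=y_{t-1}+\nabla g\big(x_{t-1}+U_t(x_t-x_{t-1});\xi\big)(x_t-x_{t-1}).$$
- *Fresh option*, used otherwise. Put $J=\lceil\log_2n^{1/q}\rceil$. Let $y_t$ be the RME of five samples of $g(x_t;\xi)$.

In both cases $2^{jq}\le n$ for $0\le j<J$. Set

$$\lambda=\sum_{j=0}^{J-1}2^{j(1-q/2)},\qquad T=\Big\lceil32+32\sqrt{LD^2/\Delta}+(32MD/\Delta)^2+\lambda n\Big\rceil,$$

$$\alpha=\frac{32}T,\qquad\eta=\frac{16D^2}{\Delta T},\qquad m_j=\lceil n2^{-jq}\rceil,\qquad\pi_j=\frac{\lambda2^{j(1+q/2)}}T\le1.$$

For $j<J$, let $H_j(x,y)$ be the RME of five independent copies of $G_{m_j}(x)-\Gamma_{m_j}(x,y)$, and let $H_J=0$. Every occurrence of an estimator uses fresh samples.

> **Algorithm 1: BASE$(w_0,\Delta,D,\theta)$**
>
> Set $u_0=z_0=w_0$. For $t=1,\dots,T$:
> 1. Set $x_t=(1-\alpha)u_{t-1}+\alpha z_{t-1}$ and compute $y_t$.
> 2. Select each $j<J$ independently with probability $\pi_j$. Set $c_t=\sum_{j\text{ selected}}\pi_j^{-1}\big(H_j(x_t,y_t)-H_{j+1}(x_t,y_t)\big)$.
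> 3. Set $v_t=\Gamma_1(x_t,y_t)+c_t$.
> 4. Set $z_t=\arg\min_{z\in\mathcal B}\ \langle v_t,z\rangle+r(z)+\frac1{2\eta}\|z-z_{t-1}\|^2$.
> 5. Set $u_t=(1-\alpha)u_{t-1}+\alpha z_t$.
>
> Return $\bar u=\frac1T\sum_{t=1}^Tu_t$. If the samples used in step 2 are about to exceed $2/\theta$ times their expected total, stop and return $w_0$.

**Lemma 2.** Suppose Assumption 1 holds, $(w_0,\Delta,D)$ is valid and $\theta\in(0,1)$. With probability at least $1-\theta$, Algorithm 1 returns a point with gap at most $\Delta/8$. It always uses $O(W)$ samples, where

$$W=1+\sqrt{\frac{LD^2}\Delta}+\Big(\frac{MD}\Delta\Big)^2+\theta^{-q-1}\Lambda(D)^2\Big(\frac{\sigma D}\Delta\Big)^q.$$

## 5 Optimal High Probability Convergence under Heavy-Tailed Noise

Averaging independent runs of Algorithm 1 is not enough, since one failed run may have a very large gap. We therefore test each run at several scales, with more reliable tests at coarser scales. By convexity, it suffices to test the slope at the midpoint between $w_0$ and the output of the run.

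Let $\widehat G(x;a,h)$ be the RME of $2h-1$ copies of $G_m(x)$ with $m=\lceil(24\sigma/(\theta a))^q\rceil$. Call it *accurate* if it is within $a$ of $\nabla\phi(x)$. By (2) and Lemma 1(b), it is inaccurate with probability at most $\theta^h$. Write

$$\ell(v,w)=\langle v,w-w_0\rangle+r(w)-r(w_0),$$

and let $S$ be the least power of two with $S\ge\max\{1,\sqrt{LD^2/\Delta},MD/\Delta\}$.

> **Algorithm 2: SCREEN$(w_0,\Delta,D,\theta,N)$**
>
> Compute $\widehat G_0=\widehat G(w_0;\Delta/D,N)$. Independently for $i=1,\dots,N$:
> 1. Set $w_i=\mathrm{BASE}(w_0,\Delta,D,\theta)$ and $a_i=(w_0+w_i)/2$.
> 2. Compute $\widehat G_{i,s}=\widehat G(a_i;s\Delta/D,s)$ for $s=1,2,4,\dots,S$.
> 3. If $\ell(\widehat G_0,a_i)\le\Delta$ and $\ell(\widehat G_{i,s},a_i)\le s\Delta$ for all $s$, accept and set $\tilde a_i=a_i$. Otherwise set $\tilde a_i=w_0$.
>
> Return $\frac12w_0+\frac1{2N}\sum_i\tilde a_i$.

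**Theorem 1.** Suppose Assumption 1 holds, $\epsilon\in(0,\epsilon_0)$ and $\delta\in(0,1/2]$. Let $K=\lceil\log_{8/7}(\epsilon_0/\epsilon)\rceil$. Starting at the initial point, update $w\leftarrow\mathrm{SCREEN}(w,\Delta_k,D_k,\theta_k,N_k)$ for $k=K,\dots,1$, where

$$\Delta_k=(8/7)^k\epsilon,\quad D_k=\sqrt{\frac{2\Delta_k}\mu},\quad\theta_k=10^{-5}(8/7)^{-k/6},\quad N_k=\Big\lceil\frac{400\log(2^{k+1}/\delta)}{\log(1/\theta_k)}\Big\rceil.$$

With probability at least $1-\delta$, the final point satisfies $F(w)-\min F\le\epsilon$. The number of samples is always

$$O\bigg(\Big[\Lambda\big(\sqrt{\epsilon/\mu}\big)^2\Big(\frac{\sigma^2}{\mu\epsilon}\Big)^{q/2}+\frac{M^2}{\mu\epsilon}\Big]\log\frac1\delta+\sqrt\kappa\Big[K+\log(2K)\log\frac1\delta\Big]\bigg).$$

**Remark.** Under the assumptions of [1] and for $\epsilon\le\mu\rho^2$, the leading term is

$$O\Big(\frac{(C_f^2\sigma_1^2+C_g^2L_f^2\sigma_0^2)\log(1/\delta)}{\mu\epsilon}\Big).$$

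It contains no logarithm of $\epsilon$ or $\kappa$. We have not tried to optimize the numerical constants.

### 5.1 Analysis

The theorem rests on the following one-stage guarantee, proved in Appendix C.

**Lemma 3.** Suppose Assumption 1 holds, $(w_0,\Delta,D)$ is valid and $\theta\le10^{-5}$. Algorithm 2 uses $O(NW)$ samples. With probability at least $1-2\theta^{N/400}$, its output has gap at most $7\Delta/8$.

*Proof of Theorem 1.* If $\mathcal G(w)\le\Delta_k$, quadratic growth makes $(w,\Delta_k,D_k)$ valid. By Lemma 3, stage $k$ then reaches gap $\Delta_{k-1}$ except with probability $2^{-k}\delta$. These probabilities sum to less than $\delta$, and $\Delta_0=\epsilon$.

The sample bounds in Lemmas 2 and 3 hold whether or not the input is valid. We have $N_k=O(1+\log(1/\delta)/k)$. The first two terms of $W$ are $O(\sqrt\kappa)$, so they contribute the second bracket. The third term is $2M^2/(\mu\Delta_k)$, which sums geometrically.

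For the last term, use $\Lambda(D_k)\le Ck\,\Lambda(\sqrt{\epsilon/\mu})$ and $(q+1)/6-q/2\le-1/2$. At stage $k$ this term is at most

$$Ck^2(8/7)^{-k/2}\,\Lambda\big(\sqrt{\epsilon/\mu}\big)^2\big(\sigma^2/(\mu\epsilon)\big)^{q/2}.$$

Multiplying by $N_k=O(\log(1/\delta))$ and summing over $k$ finishes the proof. ∎

## 6 Lower Bounds

The bounds in this section apply to all randomized algorithms with a budget of $n$ samples and unlimited computation. As in Theorem 1, the budget may not depend on the dimensions.

**Theorem 2.** Let $\delta\le1/4$, $\epsilon\le\epsilon_0/2$ and $100\sqrt{\mu\epsilon}\le\min\{\sigma,C_fC_g\}$. Suppose also that $C_f\sigma_1\ge C_gL_f\sigma_0$ or that $\epsilon\le\mu C_f^2/(2C_gL_f)^2$. An algorithm that reaches gap $\epsilon$ with probability $1-\delta$ on all instances of Assumption 1 with affine $g$, $L=C_g^2L_f$ and $M=0$ must have

$$n\ge c\Big(\frac{\sigma^2}{\mu\epsilon}\Big)^{q/2}\log\frac1\delta.$$

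So for $M=0$ and small $\epsilon$, the leading term of Theorem 1 is optimal in every parameter that it contains.

Now consider the instances with an $L_g$-Lipschitz Jacobian and $C_f=L_f=C_g=L_g=\sigma_0=\sigma_1=\epsilon_0=1$. Let $\mathcal N_p(\mu,\epsilon,\delta)$ be the least budget that suffices for all of them.

**Theorem 3.** There is an absolute constant $c>0$ such that, for all $\mu,\epsilon\in(0,c]$,

$$\mathcal N_2(\mu,\epsilon,1/4)\ge c\,\frac{\log^2(2+\epsilon/\mu)}{\mu\epsilon}.$$

In this class $\sigma=L=2$, $\rho=1$ and $M=0$. The $\sqrt\kappa$ term of Theorem 1 is $O(\mu^{-1/2}\log(1/\epsilon)\log(1/\delta))$ and is dominated by the first term. The three theorems therefore give the following.

**Corollary 1.** For $\mu,\epsilon\le c$ and $\delta\le1/4$,

$$c\,\frac{\log\frac1\delta+\log^2(2+\frac\epsilon\mu)}{\mu\epsilon}\le\mathcal N_2(\mu,\epsilon,\delta)\le C\,\frac{\log\frac1\delta\,\log^2(2+\frac\epsilon\mu)}{\mu\epsilon}.$$

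For $p<2$, $\mathcal N_p(\mu,\epsilon,\delta)=\Theta\big((\mu\epsilon)^{-q/2}\log\frac1\delta\big)$.

**Remark.** For large $\epsilon/\mu$, the instances of Theorem 3 are strongly convex, have Gaussian noise and initial gap at most $16\epsilon$, and satisfy $\mathbb E\|\nabla g(w;\xi)\|^2\le1$. Hence no algorithm attains the bound stated in [1] uniformly in $\mu$, under the spectral norm convention of its introduction. Its preliminaries name the Frobenius norm instead, and we do not claim Theorem 3 for that smaller class.

The hard objective is a sum of $J\asymp\log(\epsilon/\mu)$ convex chains with geometrically decreasing slopes $e_j$. Chain $j$ has about $Je_j^2/(\mu\epsilon)$ hidden coordinates. The name of the next one is encoded in the $j$-th digits of the entries of $g$, and $f$ decodes it. Reading those digits takes about $e_j^{-2}$ samples, so each chain costs $J/(\mu\epsilon)$. The encoding is redrawn whenever any chain advances, which forces the $J$ costs to add. Appendix D gives the full proof.

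## 7 Conclusion

We have determined the sample complexity of problem (1) up to constants in three cases: high accuracy, fixed confidence, and $p<2$. Under bounded variance, composition costs only a constant factor when $\epsilon=O(\mu)$, and at fixed confidence it costs $\Theta(\log^2(\epsilon/\mu))$ when $\epsilon\gg\mu$. It remains open how this factor combines with $\log(1/\delta)$ when both are large.

## Appendix A. Proof of Lemma 1

(a) The map $x\mapsto\|x\|^{p-2}x$ is $(p-1)$-Hölder with constant at most 2. Integration gives

$$\|a+b\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,b\rangle+2\|b\|^p.$$

Apply this to successive partial sums and take expectations.

(b) Suppose $h$ points lie within $a$ of $u$. The winning ball then has radius at most $2a$ and contains one of these points, so its center is within $3a$ of $u$. Otherwise at least $h$ points are farther than $a$ from $u$, which has probability at most $4^h(s/a)^h$. For $h=3$, integrating the tail bounds the second moment by $432s^2$. ∎

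## Appendix B. Proofs in Section 4

We prove Lemma 2, ignoring the stopping rule until the last step. Put $\nu=\sigma n^{-1/q}$, so that $D\nu/\Delta\le\theta/C_0$.

**The gradient error.** Let $b_t=\nabla\phi(x_t)-\Gamma(x_t,y_t)$. Then $\|b_t\|\le C_gL_f\|y_t-g(x_t)\|$. We claim that

$$\|b_t\|_2\le128\cdot2^J\nu.\tag{3}$$

Under the fresh option, Lemma 1(b) gives $\|b_t\|_2\le21\sigma\le21\cdot2^J\nu$.

Under the tracking option, all iterates lie in $\mathcal B$, so $\|x_t-x_{t-1}\|\le4\alpha D=128D/T$. Given the past, $y_t-y_{t-1}$ has mean $g(x_t)-g(x_{t-1})$. Thus $y_t-g(x_t)$ is a martingale, and

$$\|y_t-g(x_t)\|_2\le\frac{\sigma_0+128(C_g+\sigma_1)D}{\sqrt T}.$$

Since $T\ge n$, we get $\|b_t\|_2\le128(1+D/\rho)\nu$, which proves (3).

By (2) and Lemma 1(b), $\|H_j-b_t\|_2\le84\cdot2^j\nu$ for $j<J$, conditionally on the history up to $y_t$. Together with (3), this gives the unconditional bound $\|H_j-H_{j+1}\|_2\le C2^j\nu$ for all $j<J$.

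Let $\mathbb E_t$ denote expectation given that history. The sum defining $c_t$ telescopes in mean, so $\mathbb E_tc_t=\mathbb E_tH_0$. Write $v_t-\nabla\phi(x_t)=A_t+B_t+\beta_t$, where

$$A_t=\Gamma_1(x_t,y_t)-\Gamma(x_t,y_t),\qquad B_t=c_t-\mathbb E_tc_t,\qquad\beta_t=\mathbb E_tH_0-b_t.$$

Then $\mathbb E_tA_t=\mathbb E_tB_t=0$. The levels are conditionally independent, so

$$\|A_t\|_p\le\sigma,\qquad\|\beta_t\|\le84\nu,\qquad\|B_t\|_2^2\le C\sum_{j<J}\frac{4^j\nu^2}{\pi_j}=CT\nu^2.\tag{4}$$

**One step.** Let $d_t=\|z_t-z_{t-1}\|\le2D$, so that $\|u_t-x_t\|=\alpha d_t$. Item 2 of Assumption 1 and convexity of $r$ give

$$F(u_t)\le(1-\alpha)F(u_{t-1})+\alpha\Big[\phi(x_t)+\langle\nabla\phi(x_t),z_t-x_t\rangle+r(z_t)+\tfrac{L\alpha}2d_t^2+Md_t\Big].$$

With $R_t=\|z_t-w_*\|^2$, optimality of $z_t$ gives

$$\langle v_t,z_t-w_*\rangle+r(z_t)-r(w_*)\le\frac{R_{t-1}-R_t-d_t^2}{2\eta}.$$

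Our choice of $T$ ensures $L\alpha\le1/(2\eta)$. Using convexity of $\phi$, we obtain

$$\frac{\mathcal G(u_t)-(1-\alpha)\mathcal G(u_{t-1})}\alpha\le\frac{R_{t-1}-R_t}{2\eta}-\frac{d_t^2}{4\eta}+Md_t+\langle A_t+B_t+\beta_t,w_*-z_t\rangle.$$

For $A_t$ and $B_t$, split $w_*-z_t=(w_*-z_{t-1})+(z_{t-1}-z_t)$. Then use

$$Md_t-\frac{d_t^2}{8\eta}\le2\eta M^2,\qquad\|B_t\|d_t-\frac{d_t^2}{16\eta}\le4\eta\|B_t\|^2,$$

$$\|A_t\|d_t-\frac{d_t^2}{16\eta}\le\min\{4\eta\|A_t\|^2,2D\|A_t\|\}\le4\eta^{p-1}D^{2-p}\|A_t\|^p.$$

**Summation.** Summing over $t$ and applying Jensen's inequality yields

$$\mathcal G(\bar u)\le\frac\Delta{\alpha T}+\frac{D^2}{2\eta T}+2\eta M^2+Z\le\frac{3\Delta}{32}+Z,$$

where

$$Z=\frac1T\Big|\sum_t\langle A_t+B_t,w_*-z_{t-1}\rangle\Big|+\frac1T\sum_t\Big(2D\|\beta_t\|+4\eta\|B_t\|^2+4\eta^{p-1}D^{2-p}\|A_t\|^p\Big).$$

Apply Lemma 1(a) to the $A_t$ part of the first sum, and orthogonality to its $B_t$ part. With (4) and $T\ge n$, this gives

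$$\mathbb EZ\le C\Delta\big[D\nu/\Delta+(D\nu/\Delta)^2+(D\nu/\Delta)^p\big]\le\theta\Delta/64$$

for large $C_0$. By Markov's inequality, $\mathcal G(\bar u)\le\Delta/8$ with probability at least $1-\theta/2$.

**Cost.** The stopping rule fires with probability at most $\theta/2$, again by Markov's inequality. Outside step 2 the method uses $O(T)$ samples. Step 2 has expected total cost $O(T\sum_j\pi_jm_j)=O(\lambda^2n)$, so its capped cost is $O(\lambda^2n/\theta)$. Also $\lambda=O(\Lambda(D))$, because $\lambda=J$ for $q=2$ and $\lambda$ is a convergent geometric sum for $q>2$.

If $n>3$, then $n=O((\sigma D/(\theta\Delta))^q)$ and the total is $O(W)$. If $n=3$, then $J=\lambda=1$ and every iteration costs $O(1)$, so the total is again $O(W)$. ∎

## Appendix C. Proofs in Section 5

We prove Lemma 3. The tests of one trial cost

$$O\Big(\sum_ss\big[1+(\sigma D/(\theta s\Delta))^q\big]\Big)=O\big(S+(\sigma D/(\theta\Delta))^q\big)=O(W)$$

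samples, and $\widehat G_0$ costs $O(NW)$.

**A good event.** Define the independent penalties

$$X_i=\mathbf 1\{\mathcal G(w_i)>\Delta/8\}+\sum_ss\,\mathbf 1\{\widehat G_{i,s}\text{ is inaccurate}\}.$$

Given $w_i$, the tests are independent. Hence, for $\theta\le10^{-5}$,

$$\mathbb E\,\theta^{-X_i/2}\le(1+\sqrt\theta)\prod_s(1+\theta^{s/2})\le\frac{1+\sqrt\theta}{1-\sqrt\theta}\le\theta^{-1/400}.$$

Markov's inequality gives $\Pr(\sum_iX_i>N/100)\le\theta^{N/400}$. So with probability at least $1-2\theta^{N/400}$, we have $\sum_iX_i\le N/100$ and $\widehat G_0$ is accurate. We work on this event.

Since $a_i-w_0=w_i-a_i$, convexity gives

$$\ell(\nabla\phi(w_0),a_i)\le F(a_i)-F(w_0)\le\ell(\nabla\phi(a_i),a_i)\le F(w_i)-F(a_i)\le\mathcal G(w_i).\tag{5}$$

Also $\|a_i-w_0\|\le D/2$. Replacing a gradient by an accurate estimate therefore changes $\ell$ by at most $s\Delta/2$ at scale $s$, and by at most $\Delta/2$ for $\widehat G_0$.

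Call trial $i$ *wild* if $\widehat G_{i,S}$ is inaccurate. Put $\hat a_i=w_0$ for wild trials and $\hat a_i=\tilde a_i$ for the others. The output equals

$$\frac12w'+\frac1{2N}\sum_i\hat a_i,\qquad w'=w_0+\frac1N\sum_{i\text{ wild}}(\tilde a_i-w_0).$$

**The points $\hat a_i$.** If $X_i=0$, then (5) shows that trial $i$ is accepted, and convexity gives $\mathcal G(\hat a_i)\le9\Delta/16$.

If $X_i\ge1$, we claim that $\mathcal G(\hat a_i)\le6X_i\Delta$. This is clear for rejected or wild trials. For any other trial, let $s$ be the smallest accurate scale. Then $X_i\ge s-1$, so $s\le2X_i$. Acceptance and (5) give $\mathcal G(a_i)\le\Delta+3s\Delta/2\le6X_i\Delta$, as claimed. Therefore

$$\frac1N\sum_i\mathcal G(\hat a_i)\le\Big(\frac9{16}+\frac6{100}\Big)\Delta\le0.63\Delta.$$

**The point $w'$.** A wild trial has $X_i\ge S$, so the fraction $\omega$ of wild trials is at most $1/(100S)$. Every $\tilde a_i$ satisfies $\ell(\nabla\phi(w_0),\tilde a_i)\le2\Delta$. By convexity, $\ell(\nabla\phi(w_0),w')\le2\omega\Delta$. Since $\|w'-w_0\|\le\omega D$,

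$$\mathcal G(w')\le\Delta+2\omega\Delta+\tfrac L2\omega^2D^2+M\omega D\le1.04\Delta.$$

The output thus has gap at most $(1.04+0.63)\Delta/2<7\Delta/8$. ∎

## Appendix D. Proofs in Section 6

Symbols introduced in this appendix are local to each proof. The initial point is always $0$.

### D.1 Proof of Theorem 2

Both cases use a rare informative observation, as in lower bounds for mean estimation [23]. Let $\gamma=2\sqrt{\mu\epsilon}$ and $r=\frac\mu2\|\cdot\|^2$. The initial gap will be $2\epsilon$. We exhibit a failure probability of at least $\frac12(1-\tau)^n$, where $\tau\le1/2$ and $\tau=O((\gamma/\sigma)^q)$. For $\delta\le1/4$ this forces $n\ge\log(1/\delta)/(4\tau)$.

**Case $C_f\sigma_1\ge C_gL_f\sigma_0$.** Put $a=\gamma/C_f\le C_g$ and $\tau=2(2a/\sigma_1)^q$. Choose a smooth 1-periodic function $\omega$ with $0\le\omega\le2/\tau$, $\int_0^1\omega=1$ and $\omega=0$ on $[\tau,1]$. Let $\chi$ be the mean-zero primitive of $\omega-1$, so that $|\chi|\le1$.

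Draw $v$ uniformly from the unit sphere of $\mathbb R^{4(n+1)}$. With $\xi$ uniform on $[0,1]$, set

$$f(u)=-C_fu,\qquad g(w;\xi)=a\langle v,w\rangle+\sigma_0\,\chi\big(a\langle v,w\rangle/\sigma_0+\xi\big).$$

Then $g(w)=a\langle v,w\rangle$. Let $U$ be the fractional part of the argument of $\chi$. The sampled Jacobian is $a\omega(U)v^\top$, and its noise has $p$-norm at most $2a(2/\tau)^{1/q}=\sigma_1$.

The successive values of $U$ are independent, uniform, and independent of $v$. With probability $(1-\tau)^n$ they all exceed $\tau$. Condition on such values and on the algorithm's seed. The algorithm then sees only $n$ adaptive linear measurements of $v$.

Let $P$ project onto the span of the queries and the output. Rotational invariance gives $\mathbb E\|Pv\|^2\le1/4$. The output has gap at least $2\epsilon(1-\|Pv\|^2)$, which exceeds $\epsilon$ with conditional probability at least $1/2$.

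**Case $C_f\sigma_1<C_gL_f\sigma_0$.** Put $a=C_f/L_f$, $b=\arcsin(3\gamma/(C_fC_g))$ and $\tau=(2ab/\sigma_0)^q$. Note that $ab\le6\gamma/(C_gL_f)$.

Let $h(u)=u^2/2$ for $|u|\le1$ and $h(u)=|u|-1/2$ otherwise. With $h_\pm(u)=h(u\mp2)$, define

$$\tilde f(u,v)=\frac{h_+(u)+h_-(u)}2\sin b+\frac{h_+(u)-h_-(u)}2\sin v,\qquad f=\frac{aC_f}3\tilde f(\cdot/a).$$

Both $\tilde f$ and $\nabla\tilde f$ are 3-Lipschitz, so $f$ has the required constants. Let $g(w;\xi)=(C_gw,\xi)$, where $\xi=\pm ab/\tau$ with probability $\tau$ and $\xi=0$ otherwise. The sign distinguishes two instances, and the noise has $p$-norm at most $\sigma_0$.

The composition $\frac{aC_f}3\sin b\cdot h_\pm(C_gw/a)$ is convex and has slope $\mp\gamma$ on $|w|\le a/C_g$. By hypothesis this interval contains $\pm\gamma/\mu$, which is therefore the minimizer of $F$. Every $\epsilon$-optimal point has the same sign as the minimizer. With probability $(1-\tau)^n$ all samples have $\xi=0$, and the two instances are then indistinguishable. ∎

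### D.2 Proof of Theorem 3

The construction combines chains with dead zones, as in [24], with the coset coding of [25].

Let $R=\epsilon/\mu$. If $R$ is bounded by an absolute constant, Theorem 2 suffices, so assume that $R$ is large. It is enough to treat $\epsilon\le1$, using instances with initial gap at most $16\epsilon$ whose Lipschitz and noise constants are at most an absolute $C\ge1$. Replacing $(g,f,r)$ by $(g/C,\ C^{-3}f(C\,\cdot),\ C^{-3}r)$ then normalizes the constants and divides both $\mu$ and $\epsilon$ by $C^3$.

Fix an algorithm with budget $n$ and success probability at least $3/4$. We may assume that its output lies in $\operatorname{dom}r$.

**Step 1: parameters and codes.** Put $J=\lfloor0.01\log_{16}R\rfloor$, $Q=16^J$ and $\gamma=R^{1/4}$. For $1\le j\le J$, put

$$N_j=16^{J-j},\qquad e_j=8\cdot4^{J-j}\sqrt{\mu\epsilon/J},\qquad\tau_j=\frac{16\epsilon}{Je_j}.$$

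For large $R$,

$$\sum_jN_j\le Q\le R^{0.01},\qquad e_j\le R^{-0.4},\qquad\tau_j\ge R^{0.49}.\tag{6}$$

Let $k$ be a multiple of $100J$. It will tend to infinity with all other parameters fixed.

Choose linear codes $Z_0\subset Z\subset\mathbb F_2^k$, of dimensions $k/2$ and $k/2+1$, such that $Z$ and $Z_0^\perp$ have minimum weight above $k/10$. A random pair works for large $k$, since at most $2^{0.47k}$ words have weight at most $k/10$. Let $Z_1=Z\setminus Z_0$. By the condition on $Z_0^\perp$, any $k/10$ coordinates of a uniform word of $Z_0$, or of $Z_1$, are uniformly distributed.

Split $Z$ into $Q$ equal parts $V_1,\dots,V_Q$. A *link* is a pair $(j,i)$ with $1\le i\le N_j$, and a *cell* is a tuple $\mathbf i\in\prod_j\{1,\dots,N_j\}$. The instance is drawn as follows.

- Each link gets an independent uniform *label* $v_{j,i}\in V_i$.
- For each *row* $l\le k$, cell $\mathbf i$ and $j\le J$, draw $z_{l,\mathbf i,j}$ independently and uniformly from $Z_b$, where $b$ is bit $l$ of $v_{j,i_j}$.

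Put $\Theta_{l,\mathbf i}=\sum_je_jz_{l,\mathbf i,j}\in\mathbb R^k$.

**Step 2: the objective.** Fix a smooth nondecreasing $\beta$ with $\beta=0$ on $(-\infty,1/2]$ and $\beta=1$ on $[1,\infty)$. Let $\psi(u)=\int_{-\infty}^u\beta(y-3)\,dy$. This function is convex, vanishes for $u\le3$, has slope 1 for $u\ge4$, and satisfies $(u-4)_+\le\psi(u)\le u_+$.

The variable is $x=(x_{j,c})_{j\le J,\,c\in Z}$. Write $t_{j,i}=x_{j,v_{j,i}}$, $t_{j,0}=\tau_j$ and $u_{j,i}=t_{j,i}/\gamma$. Define

$$H_j(x)=e_j\gamma\sum_{i=1}^{N_j}\psi(u_{j,i-1}-u_{j,i}),\qquad H=\sum_jH_j.$$

Let $r(x)=\frac\mu2\|x\|^2$ on the ball $\|x\|^2\le4R$ and $r=\infty$ outside it. Put $F=H+r$, which is $\mu$-strongly convex and nonnegative.

We have $F(0)\le16\epsilon$. The point with all $t_{j,i}=\tau_j$ and all other coordinates zero is feasible and has value $2\epsilon$.

Say that $x$ *hits* the link $(j,i)$ if $|t_{j,i}|\ge e_j$. If $x$ does not hit $(j,N_j)$, then (6) gives

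$$H_j(x)\ge e_j(\tau_j-e_j-4\gamma N_j)\ge8\epsilon/J.$$

If this happens for at least $J/2$ indices $j$, then $F(x)\ge4\epsilon$. Consequently,

$$\text{an }\epsilon\text{-optimal point hits }(j,N_j)\text{ for more than }J/2\text{ indices }j.\tag{7}$$

**Step 3: the inner map.** Fix a smooth nondecreasing $\zeta$ that is zero on $(-\infty,1]$, the identity on $[2,5]$, and constant on $[6,\infty)$. Define

$$P_j=1+\sum_{i=1}^{N_j-1}\beta\Big(\sum_{i'\ge i}\beta(|u_{j,i'}|)\Big),\qquad s_j=\sum_{i=1}^{N_j}\zeta(u_{j,i-1})\Big[1-\beta\Big(\sum_{i'\ge i}\beta(2|u_{j,i'}|)\Big)\Big].$$

The number $P_j\in[1,N_j]$ is a smoothed position along chain $j$. If term $i$ of $s_j$ is nonzero, then $u_{j,i-1}>1$ and $|u_{j,i'}|<1/2$ for all $i'\ge i$, so $P_j=i$. In particular, at most one term of $s_j$ is nonzero.

Give row $l$ the shift $a_l=((l\bmod100J)+1/2)/(100J)$, and put

$$\mathbf i_l(x)=\big(\lfloor P_j+a_l\rfloor\big)_{j\le J},\qquad\omega_l(x)=\prod_j\beta\big(200J\operatorname{dist}(P_j+a_l,\mathbb Z)\big).$$

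The weight $\omega_l$ is smooth and vanishes near every discontinuity of $\mathbf i_l$. For each $j$, the $j$-th factor differs from 1 for at most one residue of $l$ modulo $100J$. Thus at every $x$, at least 99% of the rows have $\omega_l=1$.

Let $Y(x;\xi)\in\mathbb R^{k^2}$ consist of the $k$ rows

$$Y_l(x;\xi)=k^{-1}\omega_l(x)\big(\Theta_{l,\mathbf i_l(x)}+\xi_l\big),\qquad\xi_l\sim N(0,I_k)\text{ independent}.$$

Let $Y(x)$ be its mean, and put $\tilde g(x)=(x,Y(x),s(x))$.

The functions $s_j$ and $\omega_l$ depend on at most $Q$ of the variables $u_{j,i}$, and their first and second partial derivatives in these variables are $O(Q^4)$. So the first two derivatives of $s$ and of $\omega_l$ in $x$ have norm $O(Q^6/\gamma)=O(1)$. Since $\|\Theta_{l,\mathbf i}\|\le\sqrt k$, the first two derivatives of $\tilde g$ are $O(1)$. By (6), the same holds for $H$. The noise in $Y$ has variance at most 1, and the noise in its Jacobian has variance at most $\max_l\|\nabla\omega_l\|^2=O(1)$.

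**Step 4: the outer function.** We build a decoder that does not depend on the random choices of Step 1.

*Digits.* Let $\mathcal C=\{\sum_je_jb_j:b\in\{0,1\}^J\}$. The prefixes $\sum_{j'\le j}e_{j'}b_{j'}$ are $e_j$-separated, and the remaining tail lies in $[0,e_j/3]$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[-0.4,0.4]$ and is supported in $[-0.5,0.5]$. Put

$$d_j(y)=\sum_a\varphi\big((y-a)/e_j\big),$$

where $a$ runs over the prefixes with $b_j=1$. Then $d_j$ takes values in $[0,1]$ and returns the digit $b_j$ on $\mathcal C$. Its first two derivatives are $O(e_j^{-1})$ and $O(e_j^{-2})$.

If $d_j$ is not constant near $y$, then $\operatorname{dist}(y,\mathcal C)\in[e_j/15,e_j/2]$. For a given $y$ this happens for **at most two** indices $j$.

*Words.* For $c\in Z$ and $z\in[0,1]^k$, put $B_c(z)=1-\beta(20\|z-c\|_1/k)$. These functions have disjoint supports, and $\|z-c\|_1$ is affine on the cube. Let $I=\sum_{c\in Z_1}B_c$, which takes values in $[0,1]$ and equals $b$ on $Z_b$. With $d_j$ applied entrywise, define

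$$D_{j,c}(Y)=B_c\big(I(d_j(kY_1)),\dots,I(d_j(kY_k))\big).$$

As a function of the $k^2$ digit values, $D_{j,c}$ has partial derivatives $O(k^{-2})$. Its Hessian is a rank-one matrix with entries $O(k^{-4})$ plus a block diagonal matrix with $k\times k$ blocks and entries $O(k^{-3})$. This Hessian therefore has norm $O(k^{-2})$. The chain rule now gives

$$\|\nabla D_{j,c}\|=O(e_j^{-1}),\qquad\|\nabla^2D_{j,c}\|=O(e_j^{-2}).$$

*Assembly.* Fix a smooth compactly supported $\chi$ with $\chi(y)=y$ on $[-1,1]$ and $|\chi|\le2$. Put

$$\Psi_j(t,s)=e_j\gamma\big[\psi\big(s-e_j\chi(t/e_j)/\gamma\big)-\psi(s)\big],\qquad\tilde f(x,Y,s)=\sum_j\sum_{c\in Z}D_{j,c}(Y)\,\Psi_j(x_{j,c},s_j).$$

Differentiation shows that $|\Psi_j|=O(e_j^2)$, $\|\nabla\Psi_j\|=O(e_j)$ and $\|\nabla^2\Psi_j\|=O(1)$. Also $\Psi_j(t,s)=0$ for $s\le2$.

For each $j$, at most one $c$ contributes near any point. The $j$-th summand thus has gradient $O(e_j)$ and Hessian $O(1)$. Near any point, each scalar variable affects at most two summands. Hence the gradient and Hessian of $\tilde f$ are $O(1)$, uniformly in $J$ and $k$.

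Finally, set

$$h=H-\tilde f\circ\tilde g,\qquad g(x;\xi)=\big(x,Y(x;\xi),s(x),h(x)\big),\qquad f(x,Y,s,h)=\tilde f(x,Y,s)+h.$$

Then $f\circ g=H$, and all Lipschitz and noise constants are $O(1)$. The functions $f$ and $r$ are the same for every instance.

**Step 5: what a query reveals.** Suppose that $s_j(x)\ne0$. Then $P_j=i$ is an integer, and every cell $\mathbf i_l(x)$ has $j$-th index $i$. In each row with $\omega_l=1$, the value $I(d_j(kY_l(x)))$ is bit $l$ of $v_{j,i}$. This covers at least 99% of the rows, so $D_{j,c}(Y(x))=\mathbf 1\{c=v_{j,i}\}$. It follows that

$$h=\sum_j(H_j-\Xi_j),\qquad\Xi_j=\begin{cases}\Psi_j(t_{j,P_j},s_j),&s_j\ne0,\\0,&s_j=0.\end{cases}$$

*Claim.* Fix a link $(j,i)$, and consider the open set of points that hit no link $(j,i')$ with $i'\ge i$. On this set $P_j\le i$. Moreover, $P_j$, $s_j$ and $H_j-\Xi_j$ are unchanged when all $t_{j,i'}$ with $i'\ge i$ are replaced by 0.

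On this set $|u_{j,i'}|<1/4$ for $i'\ge i$, which proves the statements about $P_j$ and $s_j$. The terms of $H_j$ with index above $i$ vanish. For term $i$ and $\Xi_j$ there are two cases.

- If $u_{j,i-1}\le2$, term $i$ vanishes. Also, either $\Xi_j=0$, or $\Xi_j$ involves only $s_j$ and a link before $i$.
- If $u_{j,i-1}>2$, then $P_j=i$ and $s_j=\zeta(u_{j,i-1})$. Since $\psi$ is affine on $[4,\infty)$, we get $\Xi_j=e_j\gamma[\psi(u_{j,i-1}-u_{j,i})-\psi(u_{j,i-1})]$. So term $i$ minus $\Xi_j$ equals $e_j\gamma\psi(u_{j,i-1})$.

This proves the claim.

**Step 6: every link is expensive.** For each row $l$ and cell $\mathbf i$, draw in advance a *tape* of $n$ independent $N(\Theta_{l,\mathbf i},I_k)$ vectors. A query at $x$ consumes the next entry of tape $(l,\mathbf i_l(x))$ for every $l$. Given these entries, the response is determined by the values and gradients of $s$, $h$ and the $\omega_l$.

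Let $m_j=1/(100e_j^2)$. Call row $l$ *open for $(j,i)$* if more than $m_j$ entries have been consumed from some tape $(l,\mathbf i)$ with $i_j=i$. Let $E_{j,i}$ be the event that both of the following hold:

- some query, or the output, hits a link $(j,i')$ with $i'\ge i$;
- at the end of the run, fewer than $k/4$ rows are open for $(j,i)$.

We show that $\Pr(E_{j,i})\to0$ as $k\to\infty$.

Condition on the algorithm's seed, on all labels except the $v_{j,i'}$ with $i'\ge i$, and on all words except the $z_{l,\mathbf i,j}$ with $i_j\ge i$. The remaining labels are still independent and uniform. Tapes with $i_j<i$ have known laws. Given $v_{j,i}$, tapes with $i_j=i$ are independent, and the law of such a tape in row $l$ depends only on bit $l$ of $v_{j,i}$.

*The first entries hide the bit.* Call the first $\min\{n,\lfloor m_j\rfloor\}$ entries of such a tape its *head*. After subtracting the known part of the mean, each of the $k$ coordinates gives at most $m_j$ samples from $N(0,1)$ or from $N(e_j,1)$, according to its digit. By Pinsker's inequality, these two product laws are within $1/20$ in total variation.

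We can therefore generate each coordinate from a common law with probability $19/20$, and consult its digit only otherwise. By Hoeffding's inequality, at most $k/10$ digits are consulted, except with probability $e^{-k/200}$. Any $k/10$ digits are uniform under both $Z_0$ and $Z_1$. So the laws of the head under the two bit values are within $e^{-k/200}$ in total variation.

*A simulator.* Draw every head from its law under bit 0. Draw two continuations of each tape, one for each bit value, from the corresponding conditional law given the head. Draw the tapes with $i_j<i$ from their known laws. All this randomness is independent of the unknown labels.

The simulator answers queries with $t_{j,i'}$ replaced by 0 for $i'\ge i$ in $P_j$, $s_j$ and $H_j-\Xi_j$. When it needs an entry beyond a head in row $l$, it reads bit $l$ of $v_{j,i}$ and uses the matching continuation. It halts just before reading its $(k/4)$-th distinct bit.

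There are at most $kQ^J$ tapes, so the real and simulated tapes can be coupled to agree except with probability $kQ^Je^{-k/200}$. When they agree, the Claim shows that the two runs coincide up to the first hit or the halt. On $E_{j,i}$ the hit comes first.

*The simulator rarely hits.* Given its randomness, the simulator has at most $2^{k/4}$ possible runs. Each run has at most $n+1$ points, and each point has at most $4R/e_j^2$ coordinates of size at least $e_j$. There are at most $Q$ unknown labels, each uniform on a set of size at least $2^{k/2}/Q$. Therefore

$$\Pr(E_{j,i})\le kQ^Je^{-k/200}+\frac{4R(n+1)Q^2}{e_j^2}\,2^{-k/4}\longrightarrow0.$$

**Step 7: the costs add.** Take $k$ so large that $\sum_{j,i}\Pr(E_{j,i})<1/2$. Then there is a run that succeeds and in which no $E_{j,i}$ occurs. By (7), for more than $J/2$ indices $j$, each of the $N_j$ links of chain $j$ has at least $k/4$ open rows.

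Let $n_{l,\mathbf i}$ be the number of entries consumed from tape $(l,\mathbf i)$, so that $\sum_{\mathbf i}n_{l,\mathbf i}\le n$. For each $j$, one tape opens its row for at most one link of chain $j$. The $m_j$ grow geometrically with ratio 16, so every row $l$ satisfies

$$\sum_{(j,i):\ l\text{ open for }(j,i)}m_j\le\sum_{\mathbf i}\sum_jm_j\mathbf 1\{n_{l,\mathbf i}>m_j\}\le2n.$$

Sum over the $k$ rows and use $N_jm_j=J/(6400\mu\epsilon)$. This gives

$$2nk\ge\frac J2\cdot\frac k4\cdot\frac J{6400\,\mu\epsilon}.$$

Hence $n\ge J^2/(102400\,\mu\epsilon)$. Since $J=\Theta(\log R)$, the theorem follows. ∎
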